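# Lower Bounds for Distributed Nonconvex Optimization with Arbitrary Surrogates and Subquadratic Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed successive convex approximation (SCA) methods such as S-NEXT let each agent exploit its whole loss function while sending only a few $p$-dimensional vectors per round. We ask how many rounds this freedom can save. We allow unlimited local computation and arbitrary $b$-bit messages. Let $\kappa=L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ the initial gap. For large $\kappa$ and $p\ge\kappa^2$, we construct noiseless *quadratic* losses on a known polytope, with a known $\ell_1$ penalty, for which finding an $\epsilon$-stationary point takes $\Omega(\min\{D\kappa,\,p^2/(\kappa^2b)\})$ rounds on every strongly connected digraph of diameter $D$. Linear surrogates are therefore optimal, up to a constant factor, for all $b$ between $\widetilde O(p)$ and $p^2/(D\kappa^3)$. With $\widetilde O(p^2)$ bits, $D$ rounds suffice. The same lower bound holds for unconstrained smooth losses. It also holds for quadratic losses on a box, up to a factor $p^\gamma$, for any fixed $\gamma>0$, large $p$, and $p^\gamma\le\kappa\le\sqrt p$.

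## 1 Introduction

Many learning tasks over a network of $I$ agents take the form

$$
\min_{x\in\mathcal K}\ \ \mathbb E\Big[\sum_{i=1}^I f_i(x,\xi)\Big]+G(x). \tag{1}
$$

The smooth, possibly nonconvex loss $f_i$ is known only to agent $i$. The convex regularizer $G$ and the closed convex set $\mathcal K\subseteq\mathbb R^p$ are known to all.

Di Lorenzo and Scardapane [1], building on [2], proposed S-NEXT for this problem and stated its almost sure convergence to stationary solutions. The method handles constraints, and it lets each agent build a convex surrogate from its loss, for instance a Gauss–Newton quadratic. The surrogate stays with the agent, which transmits only two vectors per round.

We study how fast any method of this kind can be. A bound covering every surrogate must allow that: i) each agent knows its loss completely; ii) local computation is free; and iii) messages have limited length but arbitrary content. The usual oracle arguments do not apply under these conditions.

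**Related works.** Rates for distributed stochastic SCA appear in [3]. Surrogates are known to save communication when the local losses are similar [4], which we do not assume.

Lower bounds of order $D\kappa$ for smooth nonconvex problems on particular networks [7], [8] split a chain function [5] between distant agents, as in [6]. They restrict the agents to gradient information. Their hard losses have short descriptions, which an agent that knew its loss could simply transmit. For constrained problems, [9] proves that $\Omega(\epsilon^{-2})$ oracle calls are needed even for quadratic objectives. That result concerns deterministic first-order algorithms.

For convex problems, Arjevani and Shamir [10] prove multi-round bounds under a structural restriction on the local operations. Without that restriction, they prove a bound for one round with $o(p^2)$ bits. Other unrestricted bounds count total communication [11], [12]. These cannot yield our result, because for fixed $\kappa$ a total of $\widetilde O(p)$ bits per agent is enough. The closest in technique is [13], which uses query-to-communication lifting to bound the bits needed to find a local optimum of a sum of two functions on a graph.

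**Contributions.** To our knowledge, this paper gives the first lower bound of the optimal order $D\kappa$ that restricts neither the local computation nor the content of the messages. It holds for randomized algorithms and quadratic losses on a polytope, in dimension $p\ge\kappa^2$, with messages of up to $p^2/(D\kappa^3)$ bits (Theorem 5). In this range the number of rounds is optimal, and the exponent $2$ of $p$ cannot be increased (Proposition 6). We extend the bound to unconstrained smooth losses (Corollary 7) and, with an arbitrarily small polynomial loss, to box constraints (Theorem 8). The results concern rounds of communication, not the number of samples.

## 2 In-Network Nonconvex Optimization with Arbitrary Surrogates

Problem (1) allows a constant $\xi$, so it suffices to treat noiseless losses. We drop $\xi$ and write $F=\sum_i f_i$, $U=F+G$ and $\kappa=L\Delta/\epsilon^2$. Logarithms are in base two.

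**Assumption A.**

- **(A1)** $\mathcal K$ is closed and convex, $0\in\mathcal K$, and $G$ is convex.
- **(A2)** Each $\nabla f_i$ is $L_i$-Lipschitz, with $\sum_iL_i\le L$.
- **(A3)** $U(0)-\inf_{\mathcal K}U\le\Delta$.

Upper bounds with finite messages also need bounded data. Where stated, we add:

- **(A4)** $\|x\|\le3\sqrt{\Delta/L}$ on $\mathcal K$, and $\sum_i\|\nabla f_i(0)\|\le\sqrt{L\Delta}$.

We measure stationarity through the best response

$$
\widehat x(x)=\arg\min_{x'\in\mathcal K}\Big\{\nabla F(x)^T(x'-x)+\tfrac L2\|x'-x\|^2+G(x')\Big\}. \tag{2}
$$

A point is *$\epsilon$-stationary* if $L\|x-\widehat x(x)\|\le\epsilon$. When $\mathcal K=\mathbb R^p$ and $G=0$, this means $\|\nabla F(x)\|\le\epsilon$.

`On network topology:` The network is any strongly connected digraph with $I\ge2$ nodes. Its diameter is $D$.

`On algorithms:` The graph, $\mathcal K$, $G$, $L$, $\Delta$, $\epsilon$ and a random string are public. In each of $R$ rounds, every agent broadcasts $b$ bits to its out-neighbors. These bits are any function of its own loss, the public data, and the messages received in earlier rounds. A designated agent then outputs a point. The algorithm *solves* an instance if this point is $\epsilon$-stationary with probability at least $1/3$.

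This model contains S-NEXT with any surrogates, weights and step sizes, once its messages are written in finite precision. Some limit on precision is needed, since one real number can encode a whole matrix.

### 2.1 Development of the lower bound: A constructive approach

We want a long descent path that neither of two agents can recognize alone. Classical pointer chasing [14] is not directly suitable: it contains many paths, and the end of any of them could be stationary. We therefore hide a single path among invalid entries (Step 1) and show that short messages uncover it slowly (Step 2). We then encode it in a quadratic program (Step 3) and place that program on the network (Step 4).

`Step 1 (Hiding a path):` Let $\mathbb F$ be a field with $q$ elements, where $q$ is a power of two. A *word* is a vector in $\mathbb F^d$ and has $w=d\log q$ bits. There are $T$ layers of $n$ addresses each, giving $N=nT$ *slots* $s=(t,j)$. For each slot, Alice holds a word $u_s$ and Bob holds a word $z_s$. Put

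$$g(u,z)=(u_s^Tz_s)_s\in\mathbb F^N .$$

A *hidden path with lookahead* $\lambda\in\mathbb N$ is a random sequence of addresses $j_1,\dots,j_{T+1}$, with $j_1$ fixed, together with a vector $y\in\mathbb F^N$ determined by it, such that:

- **(H1)** $y_{(t,j)}\ne0$ if and only if $j=j_t$.
- **(H2)** For each $t_0\ge0$, given layers $1,\dots,t_0$ of $y$, every $j_t$ with $t>t_0+\lambda$ is uniform.

Given $y$, the input $(u,z)$ is uniform on $g^{-1}(y)$. We assume throughout that

$$
n\ge20,\qquad T\ge10\lambda,\qquad w\ge200\log(2Nq),\qquad 3T+\log(2n)\le nw/10^4. \tag{3}
$$

`Step 2 (From messages to queries):` Consider a deterministic protocol with $k$ alternating messages of fixed lengths and $M$ bits in total. The next result says that reading an entry of $y$ costs order $w$ bits, and that one message reads only one batch of entries. It is a field-valued form of the lifting theorems of [15], [16]. The proof follows their method and is included for completeness.

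**Proposition 1.** *Let $\theta=2^{-w/200}$. There is a randomized procedure that queries entries of $y$ in $k$ batches and, for every $y$, has the following properties:*

*(a) its output is within total variation distance $3k\theta$ of the transcript of the protocol on a uniform input from $g^{-1}(y)$;*

*(b) its expected number of queries is at most $11(M+3k)/w$.*

*Proof.* By (3), $2Nq\le1/\theta$. Let $S$ be the set of slots queried so far, and let $\bar S$ be its complement. Call a set $X$ of inputs *$c$-dense* if a uniform $u\in X$ satisfies $\Pr[u_J=\zeta]\le2^{-cw|J|}$ for all $J\subseteq\bar S$ and all $\zeta$.

*The procedure.* It maintains a rectangle $X\times Z$ on which the transcript so far is constant and $g_S=y_S$. The next speaker's set is $0.8$-dense and the listener's set is $0.9$-dense. Initially $S=\emptyset$ and both sets are full.

Suppose Alice speaks; the other case is symmetric. Split $X$ according to her message, and partition each class as follows. Let $X_{\rm rem}$ be what remains of the class. Choose an inclusion-maximal $S'\subseteq\bar S$, possibly empty, such that some value of $u_{S'}$ has probability at least $2^{-0.9w|S'|}$ in $X_{\rm rem}$. Remove the inputs with that value as one part, and repeat. By maximality, each part is $0.9$-dense once its set $S'$ is added to $S$.

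Draw $u$ uniformly from $X$, and let $X'$ be its part. Query $y_{S'}$, add $S'$ to $S$, and set

$$Z'=\{z\in Z:\ g_{S'}(u,z)=y_{S'}\}.$$

If $Z'$ is $0.8$-dense and $|Z'|\ge\frac12q^{-|S'|}|Z|$, continue with $X'\times Z'$. Otherwise abort. After $k$ messages, output the transcript.

*Proof of (a).* In this part, $S$ is the queried set before the step. Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. For $\alpha\in\mathbb F^{\bar S}$ with $\ell\ge1$ nonzero entries, and for $J\subseteq\bar S$, define

$$\Xi(u;\alpha,J,\zeta)=\mathbb E_{z\in Z}\big[\mathbf 1(z_J=\zeta)\,\chi(\alpha^Tg(u,z))\big].$$

As a function of the words in the support of $\alpha$, $\chi(\alpha^Tg(u,z))$ is a Hadamard matrix of norm $2^{w\ell/2}$. By density, the laws of these words under $X$ and under $Z$ each have Euclidean norm at most $2^{-0.4w\ell}$. Cauchy–Schwarz gives

$$
\mathbb E_{u\in X}|\Xi|\le2^{-0.3w\ell}=\theta^{60\ell}. \tag{4}
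$$

Call $u$ *good* if $|\Xi|\le\theta^{20\ell}$ for all $(\alpha,J,\zeta)$ with $\ell>10|J|$. For each $\ell$, there are at most $(Nq)^\ell\cdot2(N2^w)^{\ell/10}\le\theta^{-22\ell}$ such triples. By Markov's inequality, $u$ fails to be good with probability at most $\sum_{\ell\ge1}\theta^{18\ell}\le\theta$.

For any $S'\subseteq\bar S$, Fourier inversion gives

$$
q^{|S'|}\Pr_z[z_J=\zeta,\ g_{S'}=y_{S'}]=\Pr_z[z_J=\zeta]+\sum_{0\ne\alpha\in\mathbb F^{S'}}\chi(\alpha^Ty_{S'})\,\Xi(u;\alpha,J,\zeta). \tag{5}
$$

Let $u$ be good. For $J=\emptyset$, the right side is within $\sum_{\ell\ge1}\theta^{19\ell}\le\theta$ of $1$.

For $J\ne\emptyset$, at most $\theta^{-10|J|}$ terms have $\ell\le10|J|$, counting the first one. Each is at most $\theta^{180|J|}$ in absolute value, because $Z$ is $0.9$-dense. The other terms sum to at most $\sum_{\ell>10|J|}\theta^{19\ell}\le\theta^{190|J|}$. Hence

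$$\Pr_{z\in Z'}[z_J=\zeta]\le4\theta^{170|J|}\le2^{-0.8w|J|}.$$

So a good $u$ never causes an abort.

Now run the same steps with the true input in place of the random draws. Given the history, this input is uniform on $(X\times Z)\cap g^{-1}(y)$. Take $S'=\bar S$ and $J=\emptyset$ in (5). The left side is at least $1-\theta$ for good $u$, and by (4) its average over $X$ is at most $1+\theta$. On good inputs, the law of the true $u$ therefore has density at least $1-2\theta$ with respect to the uniform law on $X$. Each step of the two runs can thus be coupled to agree, without an abort, with probability at least $1-3\theta$.

*Proof of (b).* Define

$$\operatorname{def}(X)=w|\bar S|+\log\max_\zeta\Pr_{u\in X}[u_{\bar S}=\zeta],$$

and likewise $\operatorname{def}(Z)$. Both are nonnegative and start at zero. A step by Alice increases $\operatorname{def}(X)$ by at most $\log(|X|/|X_{\rm rem}|)-0.1w|S'|$, where $X_{\rm rem}$ is the remainder from which $X'$ was removed.

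The expectation of $\log(|X|/|X_{\rm rem}|)$ is at most the message length plus $2$. Indeed, passing to a message class costs the entropy of the message. Within a class, the $\ell$-th last element to be removed sees a remainder of size at least $\ell$, which costs at most $\log e<2$ on average.

Enlarging $S$ never increases $\operatorname{def}(Z)$, and passing to $Z'$ adds at most $1+|S'|\log q\le1+0.005w|S'|$. In an aborted step we leave $Z$ unchanged. Summing over the steps gives $0\le M+3k-0.095\,w\,\mathbb E|S|$. ∎

**Proposition 2.** *Suppose $(k+1)\lambda<T$ and $M+3k\le nw/5000$. Then the last message equals $j_T$ with probability at most $1/5$.*

*Proof.* Stop the procedure of Proposition 1 before it exceeds $n/20$ queries. By Markov's inequality, this changes its output with probability at most $1/20$.

Consider a second run, with the same coins and the same cap, in which batch $r$ is answered as if all layers of $y$ beyond $r\lambda$ were zero. The choice of its $r$-th batch depends only on the coins and on the first $(r-1)\lambda$ layers. By H2, each query of that batch beyond layer $r\lambda$ meets the path with probability $1/n$. The two runs therefore differ with probability at most $1/20$.

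The output of the second run depends only on the coins and the first $k\lambda$ layers, so it names $j_T$ with probability at most $1/n$. Since $3k\theta\le1/n$, the total is at most $1/10+2/n\le1/5$. ∎

`Step 3 (From the path to a quadratic program):` We next test H1 using convex constraints and linear equations that Alice and Bob can write down separately. Put $\delta=10^{-4}$. A *checker* of dimension $m$ and constant $\Gamma\ge1$ consists of:

- a public compact convex set $P\subset\mathbb R^m$ containing $0$, on which the first $n$ coordinates, denoted $a(x)$, lie in $[0,1]$;
- a public linear map $o:\mathbb R^m\to\mathbb R^n$ of norm at most $2$, nonnegative on $P$;
- for each layer $t$, an affine map $E_t=(E_t^A,E_t^B)$, where $E_t^A$ is determined by $u$ and $E_t^B$ by $z$.

Here $a$ selects an address, $o$ proposes the next one, and $E_t$ measures disagreement with the private words. We require that, with probability at least $0.9$ over the input, the following hold for all $t$:

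- **(C1)** The linear part of $E_t$ and the vector $E_t(0)$ have norm at most $\Gamma$.
- **(C2)** Some $x_t^\star\in P$ has $E_t(x_t^\star)=0$, $a(x_t^\star)=e_{j_t}$ and $o(x_t^\star)_{j_{t+1}}=1$.
- **(C3)** Every $x\in P$ satisfies $\|o(x)\|_1\le2\|a(x)\|_1$ and
$$\max\{\|a(x)\|,\tfrac12\|o(x)\|\}\le2+\Gamma\|E_t(x)\|,\qquad \|x\|\le\Gamma(1+\|E_t(x)\|).$$
- **(C4)** If $x\in P$, $\|E_t(x)\|\le1/\Gamma$ and $\|a(x)\|_1\le150$, then
$$a(x)_j\le\delta\ \text{ for all } j\ne j_t,\qquad a(x)_{j_t}-\delta\le o(x)_{j_{t+1}}\le1+\delta.$$

For $x=(x_1,\dots,x_T)$, write $a_t=a(x_t)$ and $o_t=o(x_t)$, with $o_0=e_{j_1}$ and $a_{T+1}=0$. Define $\Phi=\Phi_A+\Phi_B+G_0$ by

$$
\Phi_A=\sum_{t=1}^T\Big(20\Gamma^2\|E_t^A(x_t)\|^2-o_{t-1}^Ta_t\Big),\qquad
\Phi_B=\sum_{t=1}^T20\Gamma^2\|E_t^B(x_t)\|^2,\qquad
G_0=\frac14\sum_{t=1}^T\|a_t\|_1 .
$$

Let $\mathcal P=P\times\dots\times P$, with $T$ factors. On $\mathcal P$ the term $G_0$ is linear. Call $x\in\mathcal P$ *critical* if, for all $t$ and $x'\in P$, the directional derivative of $\Phi$ along $x'-x_t$ in block $t$ is at least $-\|x'-x_t\|/(100\Gamma)$.

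**Proposition 3.** *Under C1–C4:*

*(a) $\|\nabla^2\Phi_A\|+\|\nabla^2\Phi_B\|\le L_0\triangleq90\Gamma^4$, and $\Phi(0)-\min_{\mathcal P}\Phi\le41\Gamma^4T$;*

*(b) at every critical point, entry $j_T$ of $a_T$ is at least $0.8$ and all its other entries are at most $\delta$.*

*Proof.* (a) Each sum of squares has Hessian norm at most $40\Gamma^4$, and the bilinear part has Hessian norm at most $4$. Also $\Phi(0)\le20\Gamma^4T$. Put $\varepsilon_t=\|E_t(x_t)\|$. By C3,

$$\tfrac12(\|a_t\|^2+\|o_t\|^2)\le20+5\Gamma^2\varepsilon_t^2,$$

so $\Phi\ge-\frac12-20T$ on $\mathcal P$.

(b) Let $\bar a_t$ and $\bar o_t$ denote entry $j_t$ of $a_t$ and of $o_{t-1}$, respectively. Test criticality with $x'=x_t^\star$. By C3, $\|x_t^\star-x_t\|\le\Gamma(2+\varepsilon_t)$. By C2, $o(x_t^\star)^Ta_{t+1}\ge\bar a_{t+1}$. Hence

$$
40\Gamma^2\varepsilon_t^2+\tfrac14\|a_t\|_1+\bar o_t+\bar a_{t+1}\ \le\ \tfrac14+o_{t-1}^Ta_t+o_t^Ta_{t+1}+\frac{2+\varepsilon_t}{100}. \tag{6}
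$$

Let $\omega=\max\{1,\Gamma\max_t\varepsilon_t\}$. By C3, each inner product in (6) is at most $18\omega^2$, so the right side is at most $37\omega^2$. Taking the layer with the largest $\varepsilon_t$ shows that $\omega=1$. Then (6) gives $\|a_t\|_1\le148$ for every $t$, so C4 applies in every layer and $\|o_t\|_1\le300$. It follows that

$$o_{t-1}^Ta_t\le\bar o_t\bar a_t+300\delta,\qquad o_t^Ta_{t+1}\le\bar a_{t+1}+301\delta .$$

Substituting these bounds and $\|a_t\|_1\ge\bar a_t$ in (6) yields

$$(\bar o_t-\tfrac14)(1-\bar a_t)\le601\delta+0.03<0.1.$$

Thus $\bar o_t\ge3/4$ implies $\bar a_t\ge0.8$, which by C4 implies $\bar o_{t+1}\ge3/4$. Since $\bar o_1=1$, induction gives $\bar a_T\ge0.8$. The bound on the other entries is C4. ∎

`Step 4 (From the network to two parties):` Choose agents $A$ and $B$ such that the directed distance from $A$ to $B$ is $D$. Set

$$
T=\Big\lfloor\frac{\kappa}{2\cdot10^8\,\Gamma^{10}}\Big\rfloor,\qquad \beta=200\Gamma\epsilon,\qquad \varrho=\frac{\beta L_0}{L}, \tag{7}
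$$

and define

$$
f_A(x)=\beta\varrho\,\Phi_A(x/\varrho),\quad f_B(x)=\beta\varrho\,\Phi_B(x/\varrho),\quad G(x)=\beta\varrho\,G_0(x/\varrho),\quad \mathcal K=\varrho\mathcal P. \tag{8}
$$

All other losses are zero. If $Tm<p$, the unused coordinates are fixed at zero. The losses are quadratic, $G$ is an $\ell_1$ penalty on a subset of the coordinates, and $(\mathcal K,G)$ does not depend on $(u,z)$.

Whenever C1–C4 hold, Proposition 3(a) gives A2. It also gives A3, because

$$
\beta\varrho\cdot41\Gamma^4T\le1.5\cdot10^8\,\Gamma^{10}T\epsilon^2/L\le\Delta. \tag{9}
$$

**Proposition 4.** *Suppose a hidden path satisfying (3) and (7) has a checker with $Tm\le p$. Any algorithm that solves (8) whenever C1–C4 hold must use*

$$R\ge\min\Big\{\frac{DT}{4\lambda},\ \frac{nw}{2\cdot10^4\,b}\Big\}.$$

*Proof.* Let $x$ be $\epsilon$-stationary and put $x^+=\widehat x(x)$. By the optimality condition of (2) and by A2, the derivative of $U$ at $x^+$ along $x'-x^+$ is at least $-2\epsilon\|x'-x^+\|$ for all $x'\in\mathcal K$. So $x^+/\varrho$ is critical. Moreover $\|x-x^+\|/\varrho\le\epsilon/(\beta L_0)<10^{-4}$. By Proposition 3(b), the largest entry of $a(x_T)$ is at $j_T$.

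We now turn the algorithm into a two-party protocol, using the delay across the network in the manner of [17]. Extend the algorithm arbitrarily wherever it is undefined, and divide the rounds into windows of length $D$.

Suppose both parties know all broadcasts of $A$ and $B$ before a window. They then know the histories of all other agents, whose losses are zero. Nothing that $A$ sends during the window can affect what $B$ sends during it. So Bob computes the broadcasts of $B$ for the whole window and sends them to Alice. She can then compute those of $A$ and send them back. After the last window, a party that knows the output announces the position of the largest entry of $a(x_T)$.

This protocol has $k\le2\lceil R/D\rceil+2$ messages and $M\le2bR+\log(2n)$ bits. For some value of the public random string, it succeeds with probability at least $0.9/3>1/5$. If $R$ were below both terms of the minimum, (3) would give $(k+1)\lambda<T$ and $M+3k\le nw/5000$. This contradicts Proposition 2. ∎

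### 2.2 The round complexity

It remains to build a checker whose constant does not grow with the dimension.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. If $\kappa\ge C$ and $p\ge\kappa^2$, there exist a polytope $\mathcal K\subset\mathbb R^p$ and an $\ell_1$ penalty $G$ such that, on every network of diameter $D$, any algorithm solving all quadratic instances that satisfy A1–A4 must use*

$$
R\ \ge\ c\,\min\Big\{D\kappa,\ \frac{p^2}{\kappa^2b}\Big\}. \tag{10}
$$

*Proof.* Let the addresses be the $n=q-1$ nonzero elements of $\mathbb F$. Take $d=\lfloor q/\log q\rfloor$, so that $q/2\le w\le q$. Let $j_2,\dots,j_{T+1}$ be independent and uniform, and set $y_{(t,j_t)}=j_{t+1}$. This is a hidden path with $\lambda=1$.

*A code.* For each address $j$ and word $u$, draw an independent uniform vector $\mathsf c(j,u)\in\{\pm m_0^{-1/2}\}^{m_0}$, where $m_0=C_1q$. There are at most $4^q$ of them. By Hoeffding's inequality, for a large absolute $C_1$, all inner products between distinct ones are at most $\delta/10$ in absolute value, with probability at least $0.99$.

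For a fixed input and layer, the matrix with columns $\mathsf c(j,u_{(t,j)})$ has independent sign entries, and so does the matrix with columns $\mathsf c(j,z_{(t,j)})$. An $m_0\times n$ matrix of independent $\pm m_0^{-1/2}$ signs, with $n\le m_0$, has norm at most an absolute constant $C_2$, except with probability $2e^{-m_0}$ [21, Thm. 4.4.5].

Our choice of $q$ below makes $4Te^{-m_0}\le0.01$. By averaging, we can fix a code that has the inner product property and for which all $2T$ norm bounds hold with probability at least $0.9$ over the input.

*The checker.* Write $x=(a,o,x^A,x^B)$. Let $P$ be the convex hull of $0$ and the points

$$
\big(e_j,\ e_{u^Tz},\ \mathsf c(j,u),\ \mathsf c(j,z)\big),
$$

where $j$ ranges over addresses and $(u,z)$ over pairs of words with $u^Tz\ne0$. Fix a layer and abbreviate $u_j=u_{(t,j)}$ and $z_j=z_{(t,j)}$. Define

$$E_t^A(x)=x^A-\sum_ja_j\,\mathsf c(j,u_j),\qquad E_t^B(x)=x^B-\sum_ja_j\,\mathsf c(j,z_j),$$

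and take $\Gamma=\max\{4/\delta,\,2+2C_2\}$.

Then C1 holds. The point indexed by $(j_t,u_{j_t},z_{j_t})$ gives C2. Condition C3 follows from $\|o\|_1=\|a\|_1\le1$ and $\|x\|\le2$ on $P$.

For C4, represent $x\in P$ by nonnegative weights $\pi(j,u,z)$ of total mass at most one. We write a dot for summation over an argument, so that $a_j=\pi(j,\cdot,\cdot)$. Taking the inner product of $E_t^A(x)$ with $\mathsf c(j,u_j)$ gives

$$a_j-\pi(j,u_j,\cdot)\le\|E_t(x)\|+\delta/5\le\delta/2 .$$

Likewise $a_j-\pi(j,\cdot,z_j)\le\delta/2$. Therefore

$$\pi(j,u_j,z_j)\ge a_j-\delta .$$

If $j\ne j_t$, then $u_j^Tz_j=0$ and the left side vanishes. If $j=j_t$, the left side is at most $o_{j_{t+1}}$, which is at most $1$. This proves C4.

*Parameters.* Since $\Gamma$ is absolute, (7) gives $T=\Theta(\kappa)$. Let $q$ be the largest power of two with $T(2+2C_1)q\le p$. Then $Tm\le p$, and both $n$ and $w$ are $\Theta(p/\kappa)$, which is $\Omega(\kappa)$. For large $\kappa$, condition (3) and the bound on $4Te^{-m_0}$ follow.

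By (9), points of $\mathcal K$ have norm at most $2\varrho\sqrt T\le3\sqrt{\Delta/L}$, and $\sum_i\|\nabla f_i(0)\|=\beta\le\sqrt{L\Delta}$. So A4 holds, and Proposition 4 gives (10). ∎

The next result shows that the order $D\kappa$ and the exponent of $p$ in (10) are both sharp. Its two algorithms are standard.

**Proposition 6.** *Under A1–A4, with $\kappa\ge1$:*

*(a) `[vector messages]`: $O(D\kappa)$ rounds suffice with $b=O(p\log(Ip\kappa))$, using linear surrogates;*

*(b) `[matrix messages]`: for quadratic losses, $D$ rounds suffice with $b=O(p^2\log(Ip\kappa))$.*

*Proof.* (a) All agents hold the same iterate $x$, initially $0$. Each rounds its gradient to a grid of spacing $\epsilon/(8I\sqrt p)$. The rounded vectors are summed along a shortest-path tree into one agent, and the sum is broadcast. This takes at most $2D$ rounds, and the sum is within $\epsilon/8$ of $\nabla F(x)$. By A2 and A4, $\sum_i\|\nabla f_i(x)\|\le4\sqrt{L\Delta}$, which gives the stated message length.

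Every agent solves (2) with the rounded gradient and obtains the same point $x^+$. With $h=L\|x^+-x\|$, the optimality condition and smoothness give

$$U(x^+)\le U(x)-\frac hL\Big(\frac h2-\frac\epsilon8\Big).$$

While $h>\epsilon/2$, each step decreases $U$ by at least $\epsilon^2/(16L)$. Hence $h\le\epsilon/2$ within $16\kappa+1$ steps. By nonexpansiveness of the proximal map, $x$ is then $\epsilon$-stationary.

(b) Sum rounded Hessians and linear terms along a tree into the designated agent. By A4, $O(\log(Ip\kappa))$ bits per entry make the gradient error at most $\epsilon$ on $\mathcal K$. A global minimizer of the rounded problem is a fixed point of its own best response. By nonexpansiveness, it is $\epsilon$-stationary for $U$. ∎

The round complexity of this class is therefore $\Theta(DL\Delta/\epsilon^2)$ whenever

$$Cp\log(Ip\kappa)\le b\le \frac{p^2}{D\kappa^3}.$$

In particular, S-NEXT sends $2p$ numbers per round. With $\omega$ bits per number and $p\ge2\omega D\kappa^3$, it needs $\Omega(D\kappa)$ iterations on some quadratic instance, whatever surrogate it uses.

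The constraint can be removed if one loss need not be quadratic. This extends the communication bounds of [7], [8] beyond gradient-based algorithms, under the normalization A2.

**Corollary 7.** *For $\kappa\ge C$ and $p\ge\kappa^2$, the bound (10) also holds, with other absolute constants, for $\mathcal K=\mathbb R^p$, $G=0$ and general losses satisfying A2–A3.*

*Proof.* Use the checker of Theorem 5, and let the losses ignore unused coordinates. For a large absolute constant $\tau$, define the public convex function

$$\Upsilon(x)=\min_{x'\in\mathcal P}\Big\{G_0(x')+\frac\tau2\|x-x'\|^2\Big\},$$

with minimizer $\widetilde x$. Its gradient $\tau(x-\widetilde x)$ is $\tau$-Lipschitz and is a subgradient at $\widetilde x$ of the restriction of $G_0$ to $\mathcal P$.

Give $\Phi_A+\Upsilon$ to $A$ and $\Phi_B$ to $B$, and put $\Phi_0=\Phi_A+\Phi_B$. The total loss vanishes at $0$. With $\vartheta_t=\|x_t-\widetilde x_t\|$, it is at least

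$$-\tfrac12+\sum_t\Big(\tfrac\tau2\vartheta_t^2-\tfrac12(2+\vartheta_t)^2\Big)\ge-5T .$$

Suppose its gradient at $x$ has norm at most $1/(200\Gamma)$, and put $\vartheta=\max_t\vartheta_t$. Each block $\nabla_t\Phi_0$ is $L_0$-Lipschitz, depends on at most three layers, and has norm at most $1$ at the origin. Hence $\tau\vartheta\le2+2L_0(2+\vartheta)$. For large $\tau$ this gives $2L_0\vartheta\le1/(200\Gamma)$, and so

$$\|\nabla_t\Phi_0(\widetilde x)+\tau(x_t-\widetilde x_t)\|\le1/(100\Gamma)\quad\text{for all }t.$$

Thus $\widetilde x$ is critical, and the largest entry of $a(x_T)$ is at $j_T$. Rescale as in Step 4, with $L_0+\tau$ in place of $L_0$ and with $T$ smaller by an absolute factor. The protocol argument of Proposition 4 then applies unchanged. ∎

## 3 Application to Box-Constrained Problems

The polytope of Theorem 5 has exponentially many vertices. We now obtain almost the same bound on a box, where the best response (2) has a closed form.

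**Theorem 8.** *For every $\gamma\in(0,1/2)$ there is $p_0$ with the following property. If $p\ge p_0$ and $p^\gamma\le\kappa\le\sqrt p$, there exist a box $\mathcal K\subset\mathbb R^p$ and an $\ell_1$ penalty $G$ such that, on every network of diameter $D$, any algorithm solving all quadratic instances that satisfy A1–A3 must use*

$$R\ \ge\ p^{-\gamma}\min\Big\{D\kappa,\ \frac{p^2}{\kappa^2b}\Big\}.$$

We must now test $u_j^Tz_j\ne0$ by linear equations that tolerate small Euclidean errors. We encode the words as polynomials and sum out one variable at a time, as in the sum-check protocol [18]. Each local step is represented by a measure on its possible outcomes, as in linear programming decoding [19]. A separate test for each address would square the dimension, so all addresses share one test through hashing, in the spirit of [20].

*Proof.* **Parameters.** Fix a power of two $q$ with $\gamma'\triangleq2/\log q\le\gamma/100$. Let $v$ be the largest integer with $(64q)^v\le p/\kappa$, so that $v\to\infty$ as $p\to\infty$. All estimates below are for large $p$. Set

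$$n=q^v,\qquad d=(q/4)^v,\qquad \Gamma=Q^5,$$

where $Q$ is the least power of $q$ that is at least $2^{v+25}$. Then $Q\le4^v\le p^{\gamma'}$, and with $T$ as in (7),

$$
\kappa p^{-51\gamma'}\le T\le\kappa,\qquad n\ge\frac p\kappa\,p^{-4\gamma'},\qquad w\ge\frac p\kappa\,p^{-5\gamma'}. \tag{11}
$$

**The path.** View the addresses as strings of $\log n$ bits. The two *successors* of a string are obtained by deleting its first bit and appending a bit. Let $j_{t+1}$ be a uniform successor of $j_t$, and set $y_{(t,j_t)}=1$. This is a hidden path with $\lambda=\log n$, and (3) follows from (11).

Define $o(x)_j$ as the sum of $a(x)_{j'}$ over the two predecessors $j'$ of $j$. For $a\ge0$, we have $\|o\|\le2\|a\|$ and $\|o\|_1=2\|a\|_1$.

By Proposition 4 and (11), it now suffices to construct a checker with constant $\Gamma$ on a box of dimension $m\le nQ^3\le p/\kappa$.

**Polynomials and hashes.** Fix a layer $t$ and a set $\mathbb B\subset\mathbb F$ of size $q/4$. Regard a word $u$ as a function on $\mathbb B^v$. Let $\widetilde u$ be its interpolating polynomial on $\mathbb F^v$, of degree less than $q/4$ in each variable. For an address $j$ and $0\le l\le v$, put

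$$\Psi^j_l(r)=\sum_{c_1,\dots,c_l\in\mathbb B}(\widetilde u_j\widetilde z_j)(c_1,\dots,c_l,r_{l+1},\dots,r_v).$$

On a line parallel to the $l$-th axis, $\Psi^j_{l-1}$ is a polynomial in $r_l$ of degree less than $q/2$. Its sum over $\mathbb B$ is the constant value of $\Psi_l^j$ on that line. Also $\Psi_v^j\equiv u_j^Tz_j$.

Identify the addresses with the field of order $n$, and identify $\mathbb F^v$ with that field $\mathbb F$-linearly. Let $\Pi$ be an $\mathbb F$-linear map from this field onto a vector space $\mathcal H$ of size $Q$. Define $h_r(j)=\Pi(rj)$. This is linear in $r$, and for uniform $r$,

$$
\Pr_r[h_r(j)=h_r(j')]=1/Q\qquad(j\ne j'). \tag{12}
$$

**Variables.** Besides $a\in[0,1]^n$, we use the following measures, with all entries in $[0,1]$:

- For each $r\in\mathbb F^v$, a measure $\mu_r$ on triples $(h,\sigma,\sigma')\in\mathcal H\times\mathbb F^2$.
- For each axis-parallel line, a measure on pairs $(\phi,\psi)$. Here $\phi$ is an affine map from the line to $\mathcal H$, and $\psi$ is a polynomial of degree less than $q/2$. In direction $v$, only polynomials with $\sum_{c\in\mathbb B}\psi(c)\ne0$ are allowed.

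Write $\nu_{l,r}$ for the measure of the line through $r$ in direction $l$. The vector $x$ consists of $a$ and of these measures multiplied by $n^{-1/2}$. It ranges over a box $P$ of dimension at most $nQ^3$.

Let $\mathrm{out}_{0,r}$ be the image of $\mu_r$ under $(h,\sigma,\sigma')\mapsto(h,\sigma\sigma')$. For $l\ge1$, let $\mathrm{out}_{l,r}$ be the image of $\nu_{l,r}$ under $(\phi,\psi)\mapsto(\phi(r),\sum_{c\in\mathbb B}\psi(c))$.

**Equations.** Given labels $\sigma_j$ in a finite set $\Sigma$, say that a measure $\pi$ on $\mathcal H\times\Sigma$ is *tied at $r$* to these labels if, for all $(h,\sigma)$,

$$
\pi(h,\sigma)-\frac1Q\,\pi(\mathcal H\times\{\sigma\})=\sum_ja_j\Big(\mathbf 1[h_r(j)=h]-\frac1Q\Big)\mathbf 1[\sigma_j=\sigma]. \tag{13}
$$

Subtracting the mean over $h$ is what keeps the operator norm small. For each $r$ and each $l=1,\dots,v$, we impose:

1. $\mu_r$ and $\nu_{l,r}$ have total mass one.
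2. The $(h,\sigma)$-marginal of $\mu_r$ is tied to the labels $\widetilde u_j(r)$, and its $(h,\sigma')$-marginal is tied to the labels $\widetilde z_j(r)$.
3. The image of $\nu_{l,r}$ under $(\phi,\psi)\mapsto(\phi(r),\text{slope of }\phi)$ is tied to the labels $h_{e_l}(j)$.
4. The image of $\nu_{l,r}$ under $(\phi,\psi)\mapsto(\phi(r),\psi(r_l))$ equals $\mathrm{out}_{l-1,r}$.

There are at most $Q^3$ scalar equations for each $r$. Let $V_r$ be the vector of their violations, and set $E_t=n^{-1/2}(V_r)_r$. The equations involving $\widetilde z_j$ form $E_t^B$, and the others form $E_t^A$.

**Verification of C1.** By (12), the vectors

$$\mathsf c_j=n^{-1/2}\big(\mathbf 1[h_r(j)=h]-1/Q\big)_{r,h}$$

are orthogonal, with squared norm $1-1/Q$. The labels in equation 3 do not depend on $r$. For each $l$, the coefficient matrix of $a$ in that equation therefore has orthogonal columns and norm at most $1$.

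For Alice's part of equation 2, write $\mathbf 1[\widetilde u_j(r)=\sigma]$ as $1/q$ plus a centered term. The constant part contributes a matrix of norm at most $1$. The centered part has columns $\mathsf c'_j$ of norm at most $1$.

Suppose first that her words are independent and uniform. Then the $\mathsf c'_j$ are independent. The interpolating polynomials include all affine functions, so the values $\widetilde u_j(r)$ at distinct points are uniform and pairwise independent. Hence $\mathbb E[\mathsf c'_j\mathsf c_j'^T]$ is block diagonal in $r$, with blocks of norm at most $1/n$.

We use the matrix Chernoff inequality [22, Thm. 1.1] in the following form. If $Y_j$ are independent positive semidefinite matrices of order $m'$, with $\|Y_j\|\le1$ and $\|\sum_j\mathbb EY_j\|\le1$, then

$$\Pr\Big[\big\|\textstyle\sum_jY_j\big\|\ge Q\Big]\le m'(e/Q)^Q\qquad(Q\ge e).$$

So Alice's matrix has norm at most $1+\sqrt Q$, except with probability $nQq(e/Q)^Q$.

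Given $y$, her actual words are independent. Each is zero with probability at most $q2^{-w}$, and is otherwise uniform over the nonzero words. Their joint law is thus within total variation distance $Nq2^{-w}$ of uniform. The same statements hold for Bob. Since $Q\ge2^v$ and $\log T=O(v\log q)$, all $2T$ norm bounds hold with probability at least $0.9$.

The coefficient matrix of the scaled measures has entries in $[-1,1]$ and at most $Q^4$ nonzero entries in each row and column. Its norm is therefore at most $Q^4$. Finally, $\|E_t(0)\|=\sqrt{v+1}$. Together these bounds give C1.

**Verification of C2.** Let $j=j_t$ and $a=e_j$. Let $\mu_r$ be the unit mass at $(h_r(j),\widetilde u_j(r),\widetilde z_j(r))$. On each line in direction $l$, put unit mass on the restrictions of $r\mapsto h_r(j)$ and $\Psi^j_{l-1}$. These pairs are allowed in direction $v$ because $u_j^Tz_j=1$. All the equations hold, and $o_{j_{t+1}}=1$.

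**Verification of C3.** Sum Alice's part of equation 2 over $\sigma$. The left side at $r$ has Euclidean norm at most the total mass of $\mu_r$. By equation 1, the root mean square of these masses is at most $1+\|E_t\|$. Orthogonality of the $\mathsf c_j$ gives

$$\sqrt{1-1/Q}\ \|a\|\le1+(1+\sqrt q)\|E_t\|.$$

The other coordinates of $x$ have total norm at most $Q^{3/2}$. This proves C3.

**Verification of C4.** Suppose $\|E_t\|\le Q^{-5}$ and $\|a\|_1\le150$. Then $\mathbb E_r\|V_r\|_1\le Q^{3/2}\|E_t\|\le1/Q$. Fix an address $j$.

Consider any one of the families $\pi_r$ in equations 2 and 3, with labels $\sigma_{j'}(r)$, and any sets of labels $\Sigma_r$. Summing (13) over $\{h_r(j)\}\times\Sigma_r$ gives

$$
\mathbb E_r\Big|\pi_r\big(\{h_r(j)\}\times\Sigma_r\big)-a_j\mathbf 1[\sigma_j(r)\in\Sigma_r]\Big|\le\eta\triangleq\frac{303}Q. \tag{14}
$$

Here collisions with other addresses contribute at most $150/Q$, by (12). The subtracted means contribute at most $(2+150)/Q$, and the violations at most $1/Q$.

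Define the average mass on the correct outcome at level $l$ by

$$\rho_l=\mathbb E_r\,\mathrm{out}_{l,r}\big(h_r(j),\Psi_l^j(r)\big).$$

By (14), the $\mu_r$ put average mass at least $a_j-\eta$ on the hash $h_r(j)$. At most $\eta$ of it has $\sigma\ne\widetilde u_j(r)$, and at most $\eta$ has $\sigma'\ne\widetilde z_j(r)$. Hence $a_j-\rho_0\le3\eta$.

Now let $l\ge1$. On a line in direction $l$, let $(\phi^\star,\psi^\star)$ be the restrictions of $r\mapsto h_r(j)$ and $\Psi^j_{l-1}$. An affine map on a line is determined by one value and its slope. So equation 3 and (14) give

$$\mathbb E_r\,\nu_{l,r}\{\phi(r)=h_r(j)\}\le a_j+\eta,\qquad \mathbb E_r\,\nu_{l,r}\{\phi=\phi^\star\}\ge a_j-\eta .$$

The first bound and equation 4 imply

$$\mathbb E_r\,\nu_{l,r}\{\phi(r)=h_r(j),\ \psi(r_l)\ne\psi^\star(r_l)\}\le a_j-\rho_{l-1}+2\eta .$$

A pair $(\phi^\star,\psi)$ with $\psi\ne\psi^\star$ is counted here at more than half of the points of its line, because both polynomials have degree less than $q/2$. Such pairs therefore have average mass at most $2(a_j-\rho_{l-1}+2\eta)$. The remaining mass with $\phi=\phi^\star$ has $\psi=\psi^\star$ and contributes to $\rho_l$. Thus

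$$a_j-\rho_l\le2(a_j-\rho_{l-1})+5\eta,$$

and by induction $a_j-\rho_v\le8\cdot2^v\eta\le\delta$.

If $j\ne j_t$, then $\Psi_v^j\equiv0$. This outcome is forbidden in direction $v$, so $\rho_v=0$ and $a_j\le\delta$. Finally, $j_t$ is one of the two predecessors of $j_{t+1}$, so $a_{j_t}\le o_{j_{t+1}}\le1+\delta$. This proves C4 and the theorem. ∎

## 4 Conclusions

We have bounded what local surrogates can gain in distributed nonconvex optimization. For large $\kappa$, in dimension $p\ge\kappa^2$, and with messages of at most $p^2/(D\kappa^3)$ bits, every algorithm needs $\Omega(DL\Delta/\epsilon^2)$ rounds on some noiseless quadratic program over a polytope. Linear surrogates attain this order with vector messages. On a box, the lower bound persists up to an arbitrarily small power of $p$, provided $p$ is polynomial in $\kappa$. A better order of rounds for S-NEXT or its successors therefore requires further assumptions, such as similar local losses or low dimension, or messages whose length grows quadratically with $p$.

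We have not optimized the constants, and we do not claim that the factor $\kappa^{-2}$ in the second term of (10) is sharp. Whether the factor $p^\gamma$ can be removed for boxes also remains open.
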